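# Finite Approximation, Sharp Bounds, and Inference for All Pathways through Sequential Causally Ordered Mediators

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $K$ causally ordered mediators, an exposure reaches the outcome along $2^K$ pathways, and the effect along most sets of pathways is not identified. When the mediators are continuous, the structural equations may use arbitrarily fine features of a mediator that leave no trace in the data. We ask how much of this detail can matter. We prove that an explicit finite number of bins reproduces the joint law of all nested counterfactuals to any prescribed accuracy, whatever the structural equations. Sharp bounds on the effect along every set of pathways can therefore be computed to any precision, for every $K$, and covered by finite-sample confidence intervals. We also show that the tolerance cannot be removed. For one fixed effect with four mediators, we evaluate the sharp lower bound on a family of laws and find that its exact sign encodes Hilbert's tenth problem.

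## 1 Introduction

Sequential causally ordered mediators (SCOMs) arise whenever intermediate variables are recorded over time. Consider a cohort in which body mass ($M_1$) and then physical activity ($M_2$) are measured at one visit, and again ($M_3,M_4$) at the next. An investigator may ask how much of the effect of an exposure $S$ on diabetes onset $Y$ enters through one of the two traits and passes through the same trait later. This question, which serves as our running example, concerns six of the sixteen pathways from $S$ to $Y$.

Kundu, Chen and Song (2026) study a general structural equation model (G-SEM) for $K$ continuous mediators, each of which may depend on all its predecessors. They call this setting SCOM($K$). Like Zhou (2022), they group pathways by their first mediator, which yields identified effects. Other groupings, including the one above, require several counterfactual versions of one mediator and are generally not identified (Avin et al., 2005; Daniel et al., 2015). For these effects the data supply only bounds.

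The literature on sharp bounds covers two situations. For categorical variables there are finitely many response types, so the bounds solve a finite linear or polynomial program (Zhang et al., 2022; Gabriel et al., 2023; Duarte et al., 2024). For two ordered mediators, Miles et al. (2017) treat a categorical first mediator, and Levis and Bonvini (2026) obtain sharp bounds in general by optimal transport. Counterfactual couplings on general graphs are studied by Cheridito and Eckstein (2025) and de Lara (2025).

Neither approach settles SCOM($K$). Coupling the counterfactuals freely at each stage gives intervals that can be too wide. Binning the mediators gives intervals that can be too narrow, and refining the bins never certifies a valid bound unless one knows when to stop. We therefore ask: *how many values of a continuous mediator can a sequentially ordered model actually use?* To our knowledge this question has not been considered.

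We make three contributions. First, we give an explicit number of bins that suffices up to any tolerance, uniformly over all structural equations. This makes all sharp bounds under SCOM($K$) computable to any precision. Second, we show that no exact version of this result is possible. Third, we give confidence intervals that are valid simultaneously for all sets of pathways.

Section 2 formulates the problem, and Section 3 presents the approximation theorem. Section 4 concerns exact bounds, and Section 5 concerns estimation and inference. All proofs are in the Supplementary Materials.

## 2 Formulation

### 2.1 Setup

Let $S$ and $Y$ be binary, and let $\overline M_K=(M_1,\dots,M_K)$ be real-valued mediators. We work within a level of the baseline covariates. The G-SEM is
$$
M_k=h_k(S,\overline M_{k-1},\epsilon_k)\quad(k\le K),\qquad Y=h_{K+1}(S,\overline M_K,\epsilon_{K+1}).\tag{1}
$$
The functions $h_k$ are Borel, and $S,\epsilon_1,\dots,\epsilon_{K+1}$ are independent. The errors take values in standard Borel spaces, so they may be taken uniform on $[0,1)$ when convenient.

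An observed law $P$ is a list of conditional distributions $P_k(\cdot\mid x)$, $k\le K+1$, where $x=(s,\overline m_{k-1})$. A G-SEM is *compatible* with $P$ if $h_k(x,\epsilon_k)\sim P_k(\cdot\mid x)$ for all $k$ and $x$. When the mediators have positive densities, the data determine $P$ up to null sets of $x$. These do not affect the quantities below (Lemma A.1).

We write $[N]=\{1,\dots,N\}$, and $d_{TV}$ for total variation distance.

### 2.2 Potential Outcomes and Sharp Bounds

Put $\mathcal C_1=\{0,1\}$ and $\mathcal C_k=\{0,1\}\times\mathcal C_1\times\dots\times\mathcal C_{k-1}$. For $c=(s,c_1,\dots,c_{k-1})\in\mathcal C_k$, define the nested counterfactual
$$
M_k^c=h_k(s,M_1^{c_1},\dots,M_{k-1}^{c_{k-1}},\epsilon_k).
$$
Define $Y^c$ in the same way for $c\in\mathcal C_{K+1}$. We also use the usual notation, such as $M_2(s,M_1(t))$. Unlike Kundu et al. (2026, Section 2.2), we allow different occurrences of a mediator to receive different exposure values.

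An index $c\in\mathcal C_{K+1}$ assigns an exposure value to each of the $2^K$ pathways. The effect along the pathways that receive the value 1 is
$$
\tau_c=\mathbb E(Y^c)-\mathbb E\{Y(0)\}.
$$
Its *sharp bounds* $\underline\tau_c(P)$ and $\overline\tau_c(P)$ are its infimum and supremum over compatible G-SEMs.

We first treat laws with a finite description. Smooth laws follow in Section 3.3.

**Assumption 1 (Histogram law).** The range of each mediator is a bounded interval, divided into finitely many subintervals called *cells*. The cells of $Y$ are its two values. Under $P_k(\cdot\mid x)$, the cell probabilities depend only on $s$ and the cells of $\overline m_{k-1}$. Given its cell and $x$, each mediator is uniform.

The law has *order* $D\ge2$ if every variable has at most $D$ cells and all conditional cell probabilities are multiples of $1/D$. For uniformity, we regard $Y$ as the cell of a variable $M_{K+1}$, obtained by adding an independent uniform variable to $Y$.

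Let $\boldsymbol Z$ be the array of the cells of all $M_k^c$, for $k\le K+1$ and $c\in\mathcal C_k$. Every $\tau_c$ has the form $\mathbb E F(\boldsymbol Z)$ with $|F|\le1$. So does every component of a pathway decomposition of the total effect, and every probability such as $\Pr(Y^c>Y^{c'})$.

## 3 Methodology for Approximate Bounds

### 3.1 Two obstacles under SCOM(2)

Assumption 1 restricts the observed law, but the structural equations need not be constant on cells. Let $S,M_1,M_2$ be independent, with both mediators uniform. Give $M_1$ one cell and $M_2$ two equal cells, and let $B_t^s$ be the cell of $M_2(s,M_1(t))$.

- **Treating cells as categories is too restrictive.** It forces $\Pr(B_0^0\ne B_1^0)=0$. Yet this probability can be 1. Place $M_1(0)$ and $M_1(1)$ in opposite halves of their cell, and let the cell of $M_2$ be the indicator of the half plus a fair coin, modulo 2.

- **Coupling freely at each stage is too permissive.** Arbitrary couplings of the four fair bits $B_t^s$ let $\Pr(B_0^0=B_0^1)-\Pr(B_1^0=B_1^1)$ range over $[-1,1]$. In every compatible G-SEM this difference is zero. Indeed, the two terms average one function of $m_1$ over $M_1(0)$ and $M_1(1)$, which have the same law.

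A solution must thus allow hidden information inside the cells. It must also respect the fact that one equation generates all versions of a mediator.

### 3.2 Finite resolution under SCOM($K$)

Given $\boldsymbol N=(N_1,\dots,N_{K+1})$, cut every cell of $M_k$ into $N_k$ equal *bins*. A G-SEM has *resolution* $\boldsymbol N$ if the bin of each $M_k$ is a function of the exposure, the bins of its predecessors, and an error uniform on $DN_k$ points. The position within the bin is an independent uniform variable, which later equations ignore. There are finitely many such models, and their compatibility with $P$ can be checked by counting.

For $\varepsilon>0$, put
$$
\Sigma=\{0,1\}\times[D]^K,\qquad U=2(K+1)D|\Sigma|,\qquad R=3^K,\qquad \eta=\varepsilon/(K+2).
$$
Starting from $L_{K+1}=1$, define for $k=K+1,\dots,1$
$$
N_k=\left\lceil 5\eta^{-1}(UD)^R(DL_k)^{(U+1)^R}\right\rceil,\qquad L_{k-1}=L_k^{N_k}\{(DN_k)!\}^{|\Sigma|}.\tag{2}
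$$

**Theorem 1.** *Let $P$ be a histogram law of order $D$. For every G-SEM compatible with $P$, there is a compatible G-SEM with the resolution in (2) such that the two laws of $\boldsymbol Z$ are within $\varepsilon$ in total variation.*

The proof is given in Supplementary Section A.1. That each G-SEM has some finite approximation is routine. The content of Theorem 1 is that the resolution depends only on $(K,D,\varepsilon)$, however irregular the equations are.

The difficulty is that the response functions of later equations are indexed by earlier mediators. Grouping the values of $M_k$ by their downstream behavior therefore produces an unbounded number of groups. We instead group them separately for each value of the earlier mediators. We then store in the earlier mediators the permutations that align these groupings, and repeat the argument one level down. This step uses the defining feature of SCOM($K$): every equation may read every predecessor.

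**Corollary 1.** *Let $P$ be a histogram law of order $D$, and let $|F|\le1$. Let $l$ and $u$ be the minimum and maximum of $\mathbb EF(\boldsymbol Z)$ over the finitely many compatible models of resolution (2). Then the sharp lower and upper bounds on $\mathbb EF(\boldsymbol Z)$ lie in $[l-2\varepsilon,l]$ and $[u,u+2\varepsilon]$, respectively. In particular, one algorithm computes $\underline\tau_c(P)$ and $\overline\tau_c(P)$ to any precision, for all $K$, $c$ and such $P$.*

This is immediate from Theorem 1.

### 3.3 Linear hierarchical models and other smooth laws

The extension beyond histograms rests on a stability property of the bounds.

**Lemma 1.** *Let the mediators have conditional densities under $P$, and let $P'$ be a histogram law. Suppose that*
$$
d_{TV}\{P_k(\cdot\mid x),P'_k(\cdot\mid x)\}\le\delta\quad\text{for all }k\text{ and all }x\text{ in the range of }P'.\tag{3}
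$$
*Then each sharp bound on each $\tau_c$ differs by at most $2^{K+1}\delta$ between $P$ and $P'$.*

The probit and logistic models of Kundu et al. (2026) have the conditional distributions
$$
M_k\mid S,\overline M_{k-1}\sim\mathcal N\Big(\mu_k+\alpha_kS+\sum_{j<k}\xi_{k|j}M_j,\ \sigma_k^2\Big),\qquad
\Pr(Y=1\mid S,\overline M_K)=H\Big(\mu_Y+\gamma_SS+\sum_k\beta_kM_k\Big),\tag{4}
$$
where $H$ is the normal or logistic distribution function. We use (4) only as a description of the observed law. We do not assume that the structural errors are additive.

**Corollary 2.** *Suppose the mediators have conditional densities and each map $x\mapsto P_k(\cdot\mid x)$ is continuous in total variation. For every $\delta>0$, some histogram law $P'$ of finite order satisfies (3). The values $l,u$ of Corollary 1 for $\tau_c$ under $P'$ are then within $2\varepsilon+2^{K+1}\delta$ of $\underline\tau_c(P),\overline\tau_c(P)$. Under (4) with rational parameters, all these sharp bounds are computable to any precision.*

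No rare outcome approximation is needed. The proofs of Lemma 1 and Corollary 2 are given in Supplementary Section A.2.

## 4 Methodology for Exact Bounds

For the identified effects of Kundu et al. (2026), absence of an effect reduces to the vanishing of a product of coefficients. For categorical mediators, the exact sign of any sharp bound can be decided by applying the procedure of Tarski (1951) to the polynomial program. One might therefore hope for Theorem 1 with $\varepsilon=0$. The running example rules this out.

Take $K=4$. Let $\tau^*$ be the effect along the pathways that begin with $S\to M_1$ and visit $M_3$, or begin with $S\to M_2$ and visit $M_4$. With $M_3^{(s)}=M_3(0,M_1(1),M_2(s,M_1(1)))$, we have $\tau^*=\mathbb E(Y^*)-\mathbb E\{Y(0)\}$, where
$$
Y^*=Y\Big(0,\ M_1(0),\ M_2(0,M_1(0)),\ M_3^{(0)},\ M_4\big(0,M_1(0),M_2(1,M_1(0)),M_3^{(1)}\big)\Big).\tag{5}
$$

**Theorem 2.** *From any polynomial $g$ in $m\ge1$ variables with rational coefficients, one can compute a rational $\kappa>0$ and a histogram law $P$ with positive rational cell probabilities such that $\overline\tau^*(P)>0$ and*
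$$
\underline\tau^*(P)=\kappa\inf_{x\in\{0,1,2,\dots\}^m}\frac{g(x)}{(1+|x|)\,2^{|x|}},\qquad |x|=x_1+\dots+x_m.\tag{6}
$$

The proof, given in Supplementary Section A.3, exploits the second obstacle of Section 3.1. Since $M_1(0)$ and $M_1(1)$ have the same law, the response tables of $M_2$ at these two values behave like consecutive states of a stationary process. The outcome regression rewards processes that run a probabilistic automaton. Encoding polynomials in such automata is a known device; see Bell et al. (2013).

**Corollary 3.** *No algorithm decides, given a histogram law of finite order, whether $\tau^*\ge0$ in every compatible G-SEM. No computable function of the law bounds the resolution needed to exhibit a negative value when one exists.*

## 5 Estimation and Inference

Suppose we observe $n$ independent copies of $(S,\overline M_K,Y)$ from a histogram law with known cells and positive cell probabilities, with $0<\Pr(S=1)<1$. Let $\widehat P$ consist of the empirical conditional cell frequencies. Let $G$ be the total number of rows in these conditional tables, $m_0$ the largest number of cells, and $n_{\min}$ the smallest row count.

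By Corollary 1 we can compute $\widehat l_c$ and $\widehat u_c$ within $1/n$ of $\underline\tau_c(\widehat P)$ and $\overline\tau_c(\widehat P)$. Define
$$
\mathrm{CI}_c=[\widehat l_c-w_n,\ \widehat u_c+w_n],\qquad w_n=2^{K+1}\left\{\frac{\log(2^{m_0}G/\alpha)}{2n_{\min}}\right\}^{1/2}+\frac1n,
$$
with $\mathrm{CI}_c=[-1,1]$ if $n_{\min}=0$.

**Theorem 3.** *For every $n$, with probability at least $1-\alpha$, $\mathrm{CI}_c$ contains $[\underline\tau_c(P),\overline\tau_c(P)]$ for all $c$ simultaneously. Its endpoints differ from the sharp bounds by $O_p(n^{-1/2})$.*

The proof is given in Supplementary Section A.4. Rejecting $H_0\colon\tau_c=0$ when $0\notin\mathrm{CI}_c$ controls the familywise Type I error under every null configuration. The power tends to one whenever the sharp bounds exclude zero.

## 6 Concluding Remarks

Up to any tolerance, sequentially ordered continuous mediators behave like categorical ones with an explicitly bounded number of hidden categories. This determines the sharp bounds for all pathway effects to any precision. An exact decision about their sign is impossible in general.

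The resolution (2) is a tower of exponentials whose height grows with $K$. The procedures of Sections 3 and 5 are therefore not practical as they stand, and we do not know whether such growth is necessary. The laws in Theorem 2 lie outside the family (4), so exact formulas may exist within that family. Finally, the proof of Theorem 1 uses the complete causal order, and we make no claim for diagrams in which some arrows between mediators are known to be absent.

# Supplementary Materials

## A Proof of Main Results

### A.1 Proof of Theorem 1

**Lemma A.1.** *In a compatible G-SEM whose mediators have conditional densities, every vector $(M_1^{c_1},\dots,M_k^{c_k})$ has a density. If the conditional densities are at most $C$, this density is at most $C^k$.*

*Proof.* Given $\epsilon_1,\dots,\epsilon_{k-1}$, the first $k-1$ coordinates are fixed, and the last has law $P_k(\cdot\mid x)$ for some $x$. Apply Fubini's theorem and induction. ∎

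**Systems.** A *system of depth $k$* with finite label set $\Lambda$ consists of the following.

- Finite nonempty sets $I_1,\dots,I_k$. The points $\boldsymbol i$ of their product are the *states*. There is one state if $k=0$.
- A permutation $\pi_j(\sigma,\boldsymbol i_{<j})$ of $[D]\times I_j$ for each $j\le k$, $\sigma\in\Sigma$ and $\boldsymbol i_{<j}\in I_1\times\dots\times I_{j-1}$.
- A label $\lambda(\boldsymbol i)\in\Lambda$ for each state.

A *move* of level $j$ is a tuple $u=(j,\sigma,d,e)$ with $\sigma\in\Sigma$, $d\in[D]$ and $e=\pm1$. It is *forward* if $e=1$. Suppose $\pi_j(\sigma,\boldsymbol i_{<j})^e(d,i_j)=(d',i_j')$. Then $u\boldsymbol i$ is $\boldsymbol i$ with $i_j$ replaced by $i_j'$, and the *output* is $o(u,\boldsymbol i)=d'$.

The *reverse* of the step $(u,\boldsymbol i)$ is the step $((j,\sigma,d',-e),u\boldsymbol i)$. It leads back to $\boldsymbol i$ with output $d$. Since $u\boldsymbol i$ and the output determine $\boldsymbol i$, each move is at most $D$-to-one. For $k\le K+1$ there are at most $U$ moves.

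Define the *types* of a state by
$$
t_0(\boldsymbol i)=\lambda(\boldsymbol i),\qquad t_{r+1}(\boldsymbol i)=\Big(\lambda(\boldsymbol i),\ \big(o(u,\boldsymbol i),t_r(u\boldsymbol i)\big)_u\Big).
$$
Thus $t_r$ records the labels and outputs along all sequences of at most $r$ moves. It determines $t_{r-1}$ by truncation. If $T_r$ is the number of possible values of $t_r$, then $T_{r+1}\le|\Lambda|(DT_r)^U$. Hence
$$
DT_R\le(D|\Lambda|)^{(U+1)^R}.\tag{A.1}
$$
The *type law* of a system is the law of $t_R$ at a uniform state.

**From systems to models.** Encode the exposure and the cells of the predecessors of $M_k$ as an element $\sigma\in\Sigma$, padding with ones. Let $p_k(a\mid\sigma)$ be the cell probabilities. Fix a map $\chi_k(\sigma,\cdot)$ from $[D]$ to the cells of $M_k$ that takes each value $a$ exactly $Dp_k(a\mid\sigma)$ times.

A system of depth $K+1$ with a single label defines a G-SEM as follows. Index the bins of $M_k$ by pairs $(a,i)$, where $a$ is a cell and $i\in I_k$. Let the error $(d_k,i_k)$ be uniform on $[D]\times I_k$. Given $s$ and input bins $(a_j,i'_j)_{j<k}$, form $\sigma$ from $s$ and the $a_j$. Compute
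$$
(d',i')=\pi_k(\sigma,\boldsymbol i'_{<k})(d_k,i_k),
$$
and return the bin $(\chi_k(\sigma,d'),i')$. Since $(d',i')$ is uniform, this model is compatible with $P$. Its resolution is $(|I_1|,\dots,|I_{K+1}|)$.

**Lemma A.2.** *In this model, $\boldsymbol Z$ is a function of $\boldsymbol d=(d_1,\dots,d_{K+1})$ and $t_R(i_1,\dots,i_{K+1})$. The function does not depend on the system.*

*Proof.* We use the compute-and-undo device of Bennett (1973). For each $c\in\mathcal C_k$ we construct a routine of $3^{k-1}$ moves of levels at most $k$. Each move is chosen from $\boldsymbol d$ and the preceding outputs. Started at any state whose first $k$ coordinates are $i_1,\dots,i_k$, the routine replaces $i_k$ by the bin index of $M_k^c$ and leaves the other coordinates as they were. Its outputs determine the cell of $M_k^c$.

Let $c=(s,c_1,\dots,c_{k-1})$. Run the routines for $c_{k-1},\dots,c_1$ in this order. Each finds the coordinates it needs unchanged. Afterwards, the first $k-1$ coordinates are the bin indices of the inputs of $M_k^c$, and $\sigma$ is known. Apply the move $(k,\sigma,d_k,1)$.

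Now reverse all the earlier steps, in the opposite order. They have levels below $k$, so they neither read nor change coordinate $k$. The total length is $1+2\sum_{j<k}3^{j-1}=3^{k-1}\le R$. All outputs can therefore be read from $t_R$. ∎

**Lemma A.3.** *For every compatible G-SEM there is a system, with no bound on its size, whose law of $\boldsymbol Z$ is within $\eta$ of that of the G-SEM.*

*Proof.* We replace $h_{K+1},\dots,h_1$ in turn. Before $h_k$ is treated, suppose all later equations use $m_1,\dots,m_k$ only through a division of each cell into $b$ equal bins. Initially $b=1$.

Let $\beta(x,\epsilon)$ be the bin of $h_k(x,\epsilon)$ in this division, with $\epsilon$ uniform on $[0,1)$. Fix $\delta>0$. Dyadic refinements generate the Borel sets. Hence there are a multiple $b'$ of $b$ and a bin-valued function $\beta'$ with two properties:

- $\beta'$ depends only on $s$, on $\lfloor Db'\epsilon\rfloor$, and on the bins of the inputs when cells are cut into $b'$ parts;
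- for each $s$, the set $\{\beta'\ne\beta\}$ has Lebesgue measure at most $\delta$.

The law of $\beta(x,\epsilon)$ depends on $x$ only through $\sigma$, and its masses are multiples of $1/(Db')$. On each box of inputs, we can give $\beta'$ exactly this law by reassigning some of the $Db'$ error intervals. The fraction reassigned is the total variation distance between the two laws. This is at most $\Pr\{\beta(x,\epsilon)\ne\beta'(x,\epsilon)\}$ for every $x$ in the box. After the correction, the exceptional set has measure at most $2\delta$.

Each old bin in cell $a$ now receives $(b'/b)Dp_k(a\mid\sigma)$ intervals. Share them equally among its $b'/b$ sub-bins. Put $I_k=[b']$, and match the intervals assigned to the sub-bin $(a,i)$ with the pairs $(d,i)$ for which $\chi_k(\sigma,d)=a$. Identifying the intervals with $[D]\times I_k$, we obtain $\pi_k$. For values of $\sigma$ that encode no input, use the identity.

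The new equation is compatible, and the hypothesis on bins holds at the next stage with $b'$. The array $\boldsymbol Z$ changes only if one of the $|\mathcal C_k|$ evaluations of $h_k$ falls in the exceptional set. By Lemma A.1, this has probability at most $2\delta|\mathcal C_k|C^{k-1}$. Choose $\delta$ to make this at most $\eta/(K+1)$. ∎

The next lemma stores the aligning permutations in the earlier levels. Its construction resembles the randomization of group products in Kilian (1988).

**Lemma A.4.** *Consider a system of depth $m$ and a finite group $\mathcal G$. Suppose each step $(u,x)$ carries an element $\rho(u,x)\in\mathcal G$, and reverse steps carry inverse elements. Then there is a system with sets $\widetilde I_j=I_j\times H_j$ whose projection $\widetilde x\mapsto x$ commutes with moves and preserves outputs. It has a $\mathcal G$-valued function $\phi$ on its states satisfying*
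$$
\phi(u\widetilde x)=\rho(u,x)\,\phi(\widetilde x).\tag{A.2}
$$

*Proof.* Let $H_j$ be the set of maps from $I_{j+1}\times\dots\times I_m$ to $\mathcal G$, with $H_m=\mathcal G$. For $\widetilde x=(i_j,g_j)_{j\le m}$, put
$$
\phi(\widetilde x)=g_1(\boldsymbol i_{>1})\,g_2(\boldsymbol i_{>2})\cdots g_m .
$$
Fix $j$, $\sigma$ and the first $j-1$ coordinates of $\widetilde x$. For $i\in I_j$ and $z\in I_{j+1}\times\dots\times I_m$, let $a(i,z)$ be the product of the first $j-1$ factors, evaluated at $(\boldsymbol i_{<j},i,z)$.

Suppose the forward move $u=(j,\sigma,d,1)$ sends $(d,i_j)$ to $(d',i_j')$. Let the new permutation send $(d,i_j,g_j)$ to $(d',i_j',g_j')$, where
$$
g_j'(z)=a(i_j',z)^{-1}\,\rho\big(u,(\boldsymbol i_{<j},i_j,z)\big)\,a(i_j,z)\,g_j(z)\qquad\text{for all }z.
$$
This rule reads no coordinate beyond the $j$th. It is a permutation, because for fixed $(d,i_j)$ it multiplies $g_j$ by a fixed element of the group $H_j$.

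The factors of $\phi$ after the $j$th do not involve $i_j$. Hence (A.2) holds for forward moves. It follows for backward moves by reversal. ∎

We also need the following matching fact.

**Lemma A.5.** *Let $\gamma$ be a law on a finite product $A\times B$, with margins $\mu$ and $\nu$. Let $f\colon[N]\to A$ and $f'\colon[N]\to B$ send the uniform law to within $\delta$ of $\mu$ and $\nu$ in total variation. Then some permutation $\rho$ satisfies $\gamma(f(i),f'(\rho i))>0$ for all but at most $2\delta N$ indices $i$.*

*Proof.* For $J\subseteq[N]$, let $B_J$ be the set of points joined to $f(J)$ by the support of $\gamma$. Then
$$
|J|/N\le\mu(f(J))+\delta\le\nu(B_J)+\delta\le|f'^{-1}(B_J)|/N+2\delta .
$$
By the deficiency form of Hall's theorem, there is a matching that misses at most $2\delta N$ indices. Complete it to a permutation. ∎

The rounding in the next proof adapts the finite approximation of free group actions (Bowen, 2003; Elek and Lippner, 2010). Here it is carried out separately over each state of the earlier levels.

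**Lemma A.6.** *Let $0\le k\le K+1$. For every system of depth $k$ with $|\Lambda|=L_k$, there is a system with the same label set and $|I_j|=N_j$ for all $j\le k$ whose type law is within $k\eta$ of the original one.*

*Proof.* The case $k=0$ is trivial. Let $k\ge1$, and put $N=N_k$, $X=I_1\times\dots\times I_{k-1}$ and $\delta=T_R/N$. By (2) and (A.1), $5\delta(UD)^R\le\eta$.

*Step 1: rounding.* For $x\in X$, let $\mu_x$ be the law of $t_R(x,i)$ with $i$ uniform on $I_k$. Choose a map $\theta_x$ from $[N]$ to types whose law is within $\delta$ of $\mu_x$.

Let $u$ be a forward move of level below $k$. The law of $(t_R(x,i),t_R(ux,i))$ has margins $\mu_x$ and $\mu_{ux}$. Lemma A.5, applied to $\theta_x$ and $\theta_{ux}$, gives a permutation $\rho(u,x)$ of $[N]$. Assign its inverse to the reverse step.

Next fix $\sigma$. Take $(d,i)$ uniform on $[D]\times I_k$, and let $(d',i')=\pi_k(\sigma,x)(d,i)$. Both margins of
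$$
\big((d,t_R(x,i)),\ (d',t_R(x,i'))\big)
$$
equal the product of the uniform law and $\mu_x$. Lemma A.5, applied to $\mathrm{id}\times\theta_x$ on both sides, gives a permutation $\pi'(\sigma,x)$ of $[D]\times[N]$ with at most $2\delta DN$ exceptions.

*Step 2: alignment.* Apply Lemma A.4 to the first $k-1$ levels, with $\mathcal G=\mathrm{Sym}([N])$ and the permutations $\rho(u,x)$. Add $[N]$ as a $k$th level, and define
$$
\theta(\widetilde x,i)=\theta_x(\phi(\widetilde x)i),\qquad
\widetilde\pi_k(\sigma,\widetilde x)=\{\mathrm{id}\times\phi(\widetilde x)\}^{-1}\,\pi'(\sigma,x)\,\{\mathrm{id}\times\phi(\widetilde x)\}.
$$
Give each state $y=(\widetilde x,i)$ the label recorded at the root of $\theta(y)$. For uniform $y$, the projection $x$ is uniform. Hence the law of $\theta(y)$ is within $\delta$ of the original type law.

*Step 3: most states have type $\theta$.* Call a step $(u,y)$ *correct* if some state $\boldsymbol i$ of the original system satisfies
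$$
t_R(\boldsymbol i)=\theta(y),\qquad o(u,\boldsymbol i)=o(u,y),\qquad t_R(u\boldsymbol i)=\theta(uy).
$$
The reverse of a correct step is correct. If $u$ has level below $k$, then (A.2) gives
$$
\theta(uy)=\theta_{ux}\big(\rho(u,x)\phi(\widetilde x)i\big).
$$
By Step 1, such a move is incorrect on at most a fraction $2\delta$ of the states. A move of level $k$ is incorrect on at most a fraction $2D\delta$.

Suppose all steps along all sequences of at most $r\le R$ moves from $y$ are correct. We claim that $t_r(y)$ is the truncation of $\theta(y)$. For $r=0$ this is the choice of label. For $r\ge1$, fix $u$ and take $\boldsymbol i$ as above. By induction, $t_{r-1}(uy)$ is the truncation of $\theta(uy)$, which is $t_{r-1}(u\boldsymbol i)$. The outputs agree too. Thus the $u$-component of $t_r(y)$ equals that of $t_r(\boldsymbol i)$, which is the truncation of $\theta(y)$. This proves the claim.

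A sequence of $r$ moves is at most $D^r$-to-one. Therefore
$$
\Pr\{t_R(y)\ne\theta(y)\}\le\sum_{r=0}^{R-1}U^{r+1}D^r\cdot2D\delta\le4\delta(UD)^R .
$$
The new type law is thus within $\eta$ of the original one.

*Step 4: descent.* Regard the last level as a label on the earlier ones:
$$
\lambda'(\widetilde x)=\big(\lambda(\widetilde x,\cdot),\ \widetilde\pi_k(\cdot,\widetilde x)\big)\in\Lambda'=\Lambda^{[N]}\times\mathrm{Sym}([D]\times[N])^{\Sigma}.
$$
By (2), $|\Lambda'|=L_{k-1}$. Conversely, every system of depth $k-1$ with labels in $\Lambda'$ unfolds into a system of depth $k$ with last set $[N]$.

In an unfolded system, $t_r(x,i)$ is a fixed function of $i$ and the radius-$r$ type of $x$. This follows by induction on $r$: moves of level $k$ are read from the label, and other moves leave $i$ unchanged.

Apply the induction hypothesis to the system labelled by $\lambda'$, and unfold the result. This changes the type law by at most a further $(k-1)\eta$. ∎

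*Proof of Theorem 1.* Approximate the G-SEM by a system using Lemma A.3. Then apply Lemma A.6 with $k=K+1$. The vector $\boldsymbol d$ is uniform and independent of the state. By Lemma A.2, the law of $\boldsymbol Z$ therefore changes by at most $\eta+(K+1)\eta=\varepsilon$ in total. ∎

### A.2 Proofs of Lemma 1 and Corollary 2

*Proof of Lemma 1.* Start from a model compatible with either law. At inputs $x$ in the range of $P'$, pass the value of $h_k$ through a maximal coupling of the two conditional distributions. This uses a fresh uniform variable, which we append to $\epsilon_k$. The coupling is explicit in the densities, and so is measurable in $x$. When passing from $P'$ to $P$, use the quantile function of $P_k$ at all other inputs. The result is compatible with the other law.

Evaluate a nested counterfactual level by level in both models. Until a disagreement occurs, the inputs coincide and lie in the range of $P'$. Each evaluation then disagrees with conditional probability at most $\delta$. Since $Y^c$ and $Y(0)$ each require at most $2^K$ evaluations, the two values of $\tau_c$ differ by at most $2^{K+1}\delta$. ∎

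*Proof of Corollary 2.* Choose bounded ranges for $M_1,\dots,M_K$ in turn. As $x$ varies over the closure of the ranges already chosen, the densities of $P_k(\cdot\mid x)$ form a compact subset of $L^1$. They therefore have uniformly small mass outside a bounded interval, and they are uniformly close to their averages on a fine grid.

On a sufficiently fine common grid, uniform continuity lets us replace $x$ by the center of its box. Renormalizing and rounding the cell probabilities gives $P'$ satisfying (3). Corollary 1 and Lemma 1 then give the error bound.

Under (4), each of these errors has an explicit bound. The normal density has explicit tail and variation bounds, and the conditional means and $H$ have explicit Lipschitz constants. Hence $P'$ can be computed from $\delta$ and the parameters. ∎

### A.3 Proofs of Theorem 2 and Corollary 3

*Step 1: an automaton for $g$.* Let $\Delta$ bound the degree of $g$, and let $Q=\{0,\dots,\Delta\}^m\cup\{\partial\}$. Write
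$$
g(x)=\sum_{q\ne\partial}f(q)\prod_{i=1}^m\binom{x_i}{q_i},\qquad f(\partial)=0.
$$
Rescale $g$ so that $|f|\le1$, absorbing the factor into $\kappa$.

Letters $\ell\in\{0,\dots,m\}$ act on $Q$ with the help of a fair coin. Letter $0$ sends every state to $\boldsymbol0$. A letter $\ell\ge1$ does nothing on coin 0 and adds one to coordinate $\ell$ on coin 1. Leaving the box leads to $\partial$, which these letters fix.

Let $\Phi_\ell$ be the transition matrices and $\boldsymbol e_q$ the point mass at $q$. The matrices $\Phi_1,\dots,\Phi_m$ commute. With $\Phi^x=\prod_{\ell\ge1}\Phi_\ell^{x_\ell}$, we have
$$
\langle\boldsymbol e_{\boldsymbol0}\Phi^x,f\rangle=2^{-|x|}g(x).\tag{A.3}
$$
Let $g_*$ be the infimum in (6). It is finite and nonpositive, since the terms tend to zero.

*Step 2: a loss function.* Put $\mathcal B=Q\cup\{*\}$ and $r=|\mathcal B|$. For $q\in Q$, call the pairs $(q,*)$ and $(*,q)$ *live*, with state $q$ and coins 0 and 1 respectively. Call $(q,q)$ *idle*. All other pairs, including $(*,*)$, are *illegal*. For live $b$, let $\mathrm{next}_\ell(b)$ be the state that letter $\ell$ produces from its state and coin.

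For $b\in\mathcal B^2$ and $z\in\mathcal B$, let $W_\ell(b,z)=1$ in the following two cases, and let it be zero otherwise:

- $b$ is not live and $z=*$;
- $b$ is live and $z\notin\{*,\mathrm{next}_\ell(b)\}$.

Let $f^\circ(b)=rf(q)/2$ if $b$ is live with state $q$, and $f^\circ(b)=0$ otherwise. For $b'=(b'^0,b'^1)$, define a penalty and a loss by
$$
\Pi_\ell(b,b')=1\{b\text{ illegal}\}+W_\ell(b,b'^0)+W_\ell(b,b'^1),\qquad
\mathcal L_\ell(b,b')=3r\,\Pi_\ell(b,b')+1\{\ell=0\}f^\circ(b).
$$

*Step 3: the observed law.* Let the cell $A$ of $M_1$ be uniform on $\mathbb Z_{m+1}$ and independent of $S$. Let the cell of $M_2$ be $V=(B,C)$. Given $(S,M_1)$, let $B$ be uniform on $\mathcal B$, and let $C$ be an independent Bernoulli variable with mean $(1+S)/3$.

Write $A_t$ for the cell of $M_1(t)$ and $V_t^s=(B_t^s,C_t^s)$ for the cell of $M_2(s,M_1(t))$. Put $B_t=(B_t^0,B_t^1)$. Let $\zeta=\mathbb E\mathcal L_0((B,B),(B,B))$ with $B$ uniform. By the form of $\Pi_\ell$, there are rational-valued functions $F_0,F_1$ with
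$$
\mathcal L_{A_1-A_0}(B_0,B_1)+3\zeta(C_0^1-C_0^0)=\sum_{s=0}^1F_s(A_0,V_0^0,V_0^1;A_1,V_1^s).
$$

The cell $z_3$ of $M_3$ is a noisy copy of the pair of cells of $(M_1,M_2)$. It equals that pair with probability $1/2$ and is otherwise drawn uniformly. In the same way, the cell $z_4$ of $M_4$ is a noisy copy of the pair of cells of $(M_2,M_3)$. Averaging over such noise maps a function $\varphi$ to $(\varphi+\bar\varphi)/2$, where $\bar\varphi$ is its uniform mean. This map has the inverse $\varphi\mapsto2\varphi-\bar\varphi$.

Choose $\widetilde F_s$ whose noise average in its last pair of arguments is $F_s$. Then choose $\varphi(a,v,z_3,z_4)$ whose noise average in $z_4$, at the input $(v',z_3')$, is
$$
\widetilde F_0(a,v,v';z_3)+\widetilde F_1(a,v,v';z_3').
$$
Set $\Pr(Y=1\mid S,\overline M_4)=1/2+\kappa\varphi$, with rational $\kappa>0$ so small that $\kappa|\varphi|<1/2$. All cell probabilities are positive.

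In (5), integrate out $\epsilon_5$, $\epsilon_4$ and $\epsilon_3$ in turn. At the last integration, each summand contains only one version of $M_3$. Since $\mathbb E(C_0^1-C_0^0)=1/3$, we obtain
$$
\mathbb E(Y^*)=\tfrac12+\kappa\{\mathbb E\mathcal L_{A_1-A_0}(B_0,B_1)+\zeta\}.
$$
The same calculation with all exposures set to zero gives $\mathbb E\{Y(0)\}=1/2+\kappa\zeta$. Hence, in every compatible model,
$$
\tau^*=\kappa\,\mathbb E\mathcal L_{A_1-A_0}(B_0,B_1).\tag{A.4}
$$

*Step 4: the penalty controls the transitions.* Let $J$ be a law on $\mathcal B^2$ with uniform margins, and let $e(J)$ be its illegal mass. Define a probability vector on $Q$ by
$$
p_J(q)=\tfrac r2\{J(q,*)+J(*,q)\}+rJ(*,*)1\{q=\partial\}.
$$
Then $\mathbb E_Jf^\circ=\langle p_J,f\rangle$. Equality of row and column sums gives
$$
\sum_q|J(q,*)-J(*,q)|\le2\{e(J)-J(*,*)\}.
$$
So the live part of $J$ is within $2e(J)$, in $\ell_1$, of the measure placing mass $p_J(q)/r$ on each of $(q,*)$ and $(*,q)$.

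Let $(b,b')$ couple two such laws $J,J'$. Let $w$ be the probability that $W_\ell(b,b'^0)+W_\ell(b,b'^1)>0$. Outside this event, if $b'$ is live, then $b$ is live and $b'$ has state $\mathrm{next}_\ell(b)$.

Consider the law of $\mathrm{next}_\ell(b)$ restricted to live $b$, and the law of the state of $b'$ restricted to live $b'$. They share mass at least $\Pr(b'\text{ live})-w$. Their $\ell_1$ distance is therefore at most
$$
\Pr(b\text{ live})-\Pr(b'\text{ live})+2w\le2e(J')+2w,
$$
because the live mass of $J$ is $2/r-2J(*,*)$. These two measures are within $2e(J)$ of $(2/r)p_J\Phi_\ell$ and within $2e(J')$ of $(2/r)p_{J'}$, respectively. Thus
$$
\|p_J\Phi_\ell-p_{J'}\|_1\le r\{e(J)+2e(J')+w\}.\tag{A.5}
$$

*Step 5: the lower bound.* In a compatible model, let $J(m_1)$ be the joint law of the $B$-components of $M_2(0,m_1)$ and $M_2(1,m_1)$. Put $J_t=J(M_1(t))$, $p_t=p_{J_t}$ and $\ell=A_1-A_0$.

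Since $M_1(0)$ and $M_1(1)$ have the same law, so do $J_0$ and $J_1$. Given $\epsilon_1$, the pair $(B_0,B_1)$ couples $J_0$ and $J_1$. Averaging (A.5) therefore gives
$$
\mathbb E\mathcal L_\ell(B_0,B_1)\ge\mathbb E\big[\|p_0\Phi_\ell-p_1\|_1+1\{\ell=0\}\langle p_0,f\rangle\big].\tag{A.6}
$$
Define
$$
v(p)=\inf_x\{\langle p\Phi^x,f\rangle-g_*(1+|x|)\}.
$$
This function is bounded and 1-Lipschitz in $\ell_1$. By (A.3), $v(\boldsymbol e_{\boldsymbol0})\ge0$.

For $\ell\ge1$ we have $v(p_0)\le v(p_0\Phi_\ell)-g_*$. For $\ell=0$, taking $x=0$ and using $p_0\Phi_0=\boldsymbol e_{\boldsymbol0}$ gives
$$
v(p_0)\le\langle p_0,f\rangle+v(p_0\Phi_0)-g_*.
$$
In both cases, the integrand on the right of (A.6) is at least $g_*+v(p_0)-v(p_1)$. Since $p_0$ and $p_1$ have the same law, (A.4) gives $\tau^*\ge\kappa g_*$.

*Step 6: sharpness.* Fix $x$ and put $T=1+|x|$. Let $\ell_0,\dots,\ell_{T-1}$ consist of $x_i$ copies of each letter $i\ge1$, followed by the letter 0. Start from $p^{(0)}=\boldsymbol e_{\boldsymbol0}$ and set $p^{(t+1)}=p^{(t)}\Phi_{\ell_t}$. Then $p^{(T)}=p^{(0)}$, so we may take $t\in\mathbb Z_T$.

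Let $J^{(t)}$ place mass $p^{(t)}(q)/r$ on each of $(q,*)$ and $(*,q)$, and mass $\{1-p^{(t)}(q)\}/r$ on $(q,q)$. Its margins are uniform. Couple $J^{(t)}$ with $J^{(t+1)}$ by sending a live $b$ to the state $\mathrm{next}_{\ell_t}(b)$ with a fresh fair coin. Couple the idle parts independently. The penalty $\Pi_{\ell_t}$ vanishes under this coupling.

All masses are rational. For a common denominator $N$, there are therefore maps $\beta_t\colon[N]\to\mathcal B^2$ and permutations $\rho_t$ such that $(\beta_t(i),\beta_{t+1}(\rho_ti))$ realizes the coupling for uniform $i$.

Index the bins of $M_1$ by $(a,t,\phi)\in\mathbb Z_{m+1}\times\mathbb Z_T\times\mathrm{Sym}([N])$. Place $M_1(0)$ in a uniform bin $(a,t,\phi)$. Place $M_1(1)$ in the bin $(a+\ell_t,t+1,\rho_t\phi)$, which is also uniform.

For $m_1$ in bin $(a,t,\phi)$, let the $B$-component of $M_2(s,m_1)$ be entry $s$ of $\beta_t(\phi i)$. Here $i$ is uniform on $[N]$ and is part of $\epsilon_2$. Generate $C$ and the remaining variables from the cells of their inputs. This model is compatible and has finite resolution. By (A.3) and (A.4),
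$$
\tau^*=\frac\kappa T\langle p^{(T-1)},f\rangle=\frac{\kappa\,g(x)}{(1+|x|)2^{|x|}} .
$$
This proves (6).

Finally, take $A_1=A_0+1$ and let $B$ ignore its inputs. Then $B_0=(*,*)$ with probability $1/r$, so $\tau^*\ge3\kappa>0$. ∎

*Proof of Corollary 3.* By the negative solution of Hilbert's tenth problem (Matiyasevich, 1993), no algorithm decides whether an integer polynomial $g_0$ has a zero in the nonnegative integers. Apply Theorem 2 to $g=2g_0^2-1$. Then $\underline\tau^*(P)<0$ exactly when such a zero exists, which proves the first claim.

In that case, Step 6 exhibits a negative value at a finite resolution. A computable bound on this resolution would decide the problem by enumeration, which proves the second claim. ∎

### A.4 Proof of Theorem 3

Given the count $n_x>0$ of a row, its observations are independent draws from that row. Apply Hoeffding's inequality to each of the at most $2^{m_0}$ sets of cells. The total variation error of the row then exceeds $\{\log(2^{m_0}G/\alpha)/(2n_x)\}^{1/2}$ with probability at most $\alpha/G$.

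A union bound over the rows and Lemma 1 give simultaneous coverage. Positivity implies that $n_{\min}/n$ converges to a positive constant. Thus $w_n$ and all row errors are $O_p(n^{-1/2})$, and Lemma 1 gives the stated rate. ∎
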